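\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Solve}{\mathrm{Solve}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\poly}{poly}

\title{Bypassing the Covariance Matrix:\\ Near-Optimal Adversarial Linear Contextual Bandits\\ in Nearly Linear Time and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial linear contextual bandits, each round offers at most $K$ actions in $\RR^d$. The action sets are i.i.d.\ from an unknown distribution and the loss vectors are arbitrary. The published polynomial-time algorithms that reach $\sqrt T$ regret without a context simulator store their past contexts, manipulate $d\times d$ matrices, and miss the minimax rate $\widetilde\Theta(\sqrt{dT})$ by a factor of at least $d$. We remove these costs together. Our algorithm needs no simulator, keeps $\otil(d)$ numbers, and works in time $\otil(Kd)$ per round, which is nearly the time needed to read the action set. Its regret against an oblivious adversary is $\otil(\min\{\sqrt{dT}+d^{7/2},\,d\sqrt T\})$, where $\otil$ hides powers of $\log(dKT)$. This is minimax optimal up to logarithms once $T\ge d^6$.
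\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a set of actions, picks one, and observes the loss of that action alone. In the linear version, actions are vectors in $\RR^d$ and the expected loss is an inner product with a hidden loss vector. This paper concerns the \emph{adversarial} linear model, in which the action sets are i.i.d.\ and the loss vector may change arbitrarily between rounds \citep{neu2020}.

Efficient algorithms for this model estimate the loss vector by inverting a feature covariance matrix. That matrix depends on the context distribution and changes whenever the policy does. Early work obtained it from knowledge of the distribution or from a simulator \citep{neu2020,luo2021,dai2023}. \citet{liu2023} replaced the simulator by the contexts of earlier rounds and proved $\otil(d^2\sqrt T)$ regret. \citet{vanerven2025} improved this to $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$, again using stored contexts. They left open whether the minimax rate can be reached without a simulator, even in time $\poly(d,K,T)$. Giving up the simulator has thus carried two prices: a factor of $d$ in the regret, and memory and per-round time that grow with the horizon.

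We show that neither price is necessary. Our algorithm stores no context and forms no $d\times d$ matrix. It touches the data only through inner products with polylogarithmically many vectors. Its regret is $\otil(\sqrt{dT})$ for $T\ge d^6$ and $\otil(d\sqrt T)$ for every $T$ (Theorem~\ref{thm:main} and Table~\ref{tab}). The rate $\sqrt{dT}$ cannot be improved even with two actions and a fixed loss vector. This follows from the standard example in which the context is $\{\pm e_i\}$ for a uniform $i$ and the loss vector has entries $\pm\Theta(\sqrt{d/T})$; compare \citet{chu2011}.

Stochastic gradient methods can apply an inverse covariance matrix in linear memory, but they need a long stream of samples from one fixed policy. An adversary, on the other hand, can exploit a policy that stays fixed. Three ideas resolve this conflict.
\begin{itemize}
\item The policy is smoothed according to a sketch of its own past updates. As a result, the policy that collects data changes only $\otil(d)$ times, whatever the losses are.
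\item A third of the rounds make small corrections to this stale policy. Their gain pays for the staleness and for the smoothing. They need only loss estimates that are accurate on sums over dyadic intervals.
\item An accelerated gradient method makes the bias of the loss estimator smaller than its noise by a factor $\sqrt d$. This is the factor needed to add up the biases of $\otil(d)$ policies.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Algorithms with $\sqrt T$ regret for i.i.d.\ action sets and adversarial losses. Powers of $\log(dKT)$ are omitted.}\label{tab}
\vspace{4pt}
\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Regret & Simulator & Time per round & Memory\\
\hline
\citet{dai2023} & $\sqrt{dT}$ & yes & $\poly(K,d,T)$ & $\poly(d,T)$\\
\citet{liu2023}, logdet & $d^2\sqrt T$ & no & $\poly(K,d,T)$ & $\Theta(T)$ contexts\\
\citet{liu2023}, EXP4 & $d\sqrt T$ & no & $KT^{\Theta(d)}$ & $T^{\Theta(d)}$\\
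\citet{vanerven2025} & $d^{3/2}\sqrt T$ & no & $\poly(K,d,T)$ & $\Theta(T)$ contexts\\
\hline
Algorithm~\ref{alg}, $R=1$ & $d\sqrt T$ & no & $Kd$ & $d$\\
Algorithm~\ref{alg}, $R=d$ & $\sqrt{dT}+d^{7/2}$ & no & $Kd$ & $d$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}
We use the classification of \citet{liu2023}.

\paragraph{Fixed losses (S-S and A-S)}
The standard algorithms maintain a $d\times d$ design matrix \citep{chu2011,abbasi2011}. Sketched versions use less memory, but their regret depends on the part of the spectrum that the sketch discards \citep{kuzborskij2019,yang2026}. Algorithms based on stochastic gradient descent reach $\sqrt T$ regret under regularity conditions on the context distribution \citep{ding2021,shen2026}. SquareCB with a gradient descent oracle needs no such condition, but its regret is $T^{3/4}$ \citep{foster2020}. Our result covers i.i.d.\ contexts with fixed losses and assumes nothing about the distribution beyond boundedness.

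\paragraph{I.i.d.\ contexts and adversarial losses (S-A)}
Besides the works in Table~\ref{tab}, \citet{schneider2023} obtain $\sqrt{dT}$ regret without a simulator when the actions are standard basis vectors. They also collect data through snapshots of the policy. \citet{banihashem2026} obtain near-optimal regret for general policy classes, with polynomial dependence on $K$ and an optimization oracle over policies. \citet{liu2026} obtain a polynomial-time square-root regret bound for linear MDPs, with a factor $d^5$. The algorithm of \citet{vanerven2025} also handles exponentially large action sets through a linear optimization oracle, which ours does not.

\paragraph{Techniques}
We use the ghost context of \citet{neu2020} and cancel bias with a bonus as in \citet{luo2021} and \citet{liu2023}. Our potential is a variant of the polynomial potentials of \citet{audibert2009}. Counting policy switches by a determinant is due to \citet{abbasi2011}, and representing uncertainty by a few accumulated Gaussian vectors comes from ensemble sampling \citep{lu2017}. The accelerated recursion and its Lyapunov function are those of \citet{jain2018}. Sketching leverage scores and capping them by reweighting follow \citet{spielman2011} and \citet{cohen2015}. We prove the versions of these tools that we need.

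\subsection{Computational Complexity}\label{sec:comp}
We count real arithmetic operations and stored real numbers, and do not analyze bit precision. Let $q=\Theta(\log(dKT))$. Between rounds, Algorithm~\ref{alg} keeps $O(q^3)$ vectors in $\RR^d$. Within a round it takes inner products of the actions with these vectors, makes $\poly(q)$ gradient steps, and computes $O(q)$ weighted projections onto a simplex by sorting. This takes $\otil(Kd)$ operations and $\otil(K+d)$ scratch space. It also maximizes one explicit concave function of $q+2$ variables, each evaluation of which costs $O(Kq)$. We treat this maximizer as exact.

\section{Preliminaries}
An oblivious adversary fixes $y_1,\dots,y_T$ in the Euclidean unit ball $\mathbb B_2^d$. Let $D$ be an unknown distribution over nonempty subsets of $\mathbb B_2^d$ with at most $K$ elements. In round $t$:
\begin{enumerate}
\item A context $\calA_t\sim D$ is drawn independently of the past and shown to the learner.
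\item The learner chooses $a_t\in\calA_t$.
\item The learner observes $\ell_t\in[-1,1]$, whose conditional mean is $\ip{a_t,y_t}$.
\end{enumerate}
The regret is
\[
\Reg=\max_\pi\ \E\sum_{t=1}^T\ip{a_t-\pi(\calA_t),y_t},
\]
where $\pi$ ranges over all maps from an action set into its convex hull. The maximum is attained by a policy that picks an action minimizing $\ip{a,\sum_ty_t}$. The learner replaces $\ell_t$ by a random sign with mean $\ell_t$, so we assume $\ell_t\in\{\pm1\}$.

\textbf{Notations } Write $\|x\|_M^2=x^\top Mx$ and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Let $L=\lceil\log_2(4dKT)\rceil$ and $q=C_0L$, where $C_0$ is a sufficiently large even constant. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$, and $\otil(\cdot)$ also hides powers of $q$. A \emph{dyadic interval} is a set of integers $[jn,(j+1)n)$ with $n$ a power of two.

\section{Follow-the-Regularized-Leader with Sketched Bonuses}

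Algorithm~\ref{alg} has one parameter $R\in\{1,\dots,d\}$, which sets the amount of acceleration. It groups rounds into \emph{steps} of three and plays the at most two leftover rounds arbitrarily. Each step has an estimation round $\sE$, a monitoring round $\sM$ and a correction round $\sC$, in random order. Steps are grouped into \emph{epochs}. From now on, $t=0,1,\dots$ counts steps within the current epoch.

\begin{algorithm}[t]
\caption{Sketched-bonus FTRL for linear contextual bandits}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Definitions}: $B=d\sqrt{T/R}$, \ $\kappa=dq^{14}/R$, \ $\varepsilon=q^{-3}$.
\State Initialize $W\in\RR^d$ and $G,\Gamma\in\RR^{d\times q}$ to zero.
\For{epochs $k=1,2,\dots$}
\State For every $\calA$, define $p$ and $s$ from $(W,G,\Gamma)$ by \eqref{eq:potential} and \eqref{eq:policy}. Restart all estimators.
\For{steps $t=0,1,\dots$}
\State From the earlier steps of this epoch, form $Z_t,Z'_t,U_t$ by \eqref{eq:candidate} and $x_t$ by \eqref{eq:prox}.
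\State Give the next three rounds the roles $\sE,\sM,\sC$ in uniformly random order.
\State Draw the action from $p$ in rounds $\sE$ and $\sM$, and from $x_t$ in round $\sC$.
\State Leave this loop if the context of round $\sM$ satisfies \eqref{eq:test}, or if no step remains.
\EndFor
\State Draw a vector $\xi\in\RR^q$ and a matrix $\Xi$ with $q$ columns, with independent $N(0,1/q)$ entries.
\State $W\gets W+Z_t$, \quad $G\gets G+Z'_t\xi^\top$, \quad $\Gamma\gets\Gamma+U_t\Xi$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The potential and the execution of Algorithm~\ref{alg}}
The vector $W$ estimates the cumulative loss. The matrix $G$ is a sketch of how much this estimate has moved in past epochs, and $\Gamma$ is a sketch of how uncertain it is. For $a\in\calA$, let $w_a=\ip{a,W}$ and $X_a=(G^\top a,\Gamma^\top a)\in\RR^{2q}$. Define
\begin{equation}\label{eq:potential}
\Psi(w,X)=\max_{\nu,\sigma,c}\Big\{\nu+\frac\sigma2-\frac1{q-1}\sum_{a\in\calA}\frac{\sigma^q+\|X_a-c\|^q}{(w_a-\nu)^{q-1}}\Big\},
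\end{equation}
where $\nu<\min_aw_a$, $\sigma\ge B$ and $c\in\RR^q\times\{0\}^q$. At a maximizer, set
\begin{equation}\label{eq:policy}
s_a=w_a-\nu,\qquad p_a=\frac{\sigma^q+\|X_a-c\|^q}{s_a^q}.
\end{equation}
Optimality in $\nu$ makes $p$ a probability vector. An action receives appreciable probability when its estimated gap $s_a$ is comparable to $\sigma$, to its past movement, or to its uncertainty.

The policy is insensitive to changes of $(w_a,X_a)$ that are much smaller than $s_a$. The epoch therefore continues until a larger change is seen. Let $a^\circ$ minimize $w_a$ over $\calA$. We say that $\calA$ \emph{violates at step $t$} if
\begin{equation}\label{eq:test}
|\ip{a-a^\circ,Z'_t}|+\|U_t^\top a\|>\varepsilon s_a\quad\text{for some }a\in\calA .
\end{equation}
Here $Z_t$ and $Z'_t$ are two estimates of the loss accumulated in the epoch, and $U_t$ sketches their error. Since $p_a\le1$, we have $s_a\ge\|X_a-c\|$. A violation thus exhibits a direction in which the current update is an $\Omega(\varepsilon)$ fraction of the root sum of squares of all earlier updates. In dimension $d$ this can happen only $\otil(d)$ times (Lemma~\ref{lem:epochs}).

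\subsection{The construction of loss estimators and sketches}\label{sec:est}
Within an epoch, the actions of rounds $\sE$ and $\sM$ form two independent i.i.d.\ streams. Let $\E_a$ denote expectation under their common law, given by $\calA\sim D$ and $a\sim p$.

A \emph{level} is a power of two $n$ with $Rq^6\le n\le T$. Let $n_0$ be the smallest power of two that is at least $Rq^6$. Put $\lambda_n=q^6/(Rn)$ and $\Lambda_n=n/(Rq^6)$. For a weight function $\omega:\mathbb B_2^d\to[0,1]$, define
\[
\Sigma=\E_a[\omega(a)aa^\top],\qquad H=\Sigma+\lambda_nI,\qquad Q=H^{-1},\qquad f(a)=a^\top Qa .
\]
These objects are never computed. We call $\omega$ \emph{valid at level $n$} if $\omega(a)f(a)\le\Lambda_n$ for all $a$.

\paragraph{The solver}
$\Solve(b,m)$ approximates $Qb$ from the next $m$ actions $a_0,\dots,a_{m-1}$ of a stream. Let $\psi_i=\sqrt{\omega(a_i)}\,a_i$, $\gamma=q^{-3}$ and $\beta=\gamma\sqrt{\lambda_n/\Lambda_n}=q^3/n$. Starting from $v'_0=v''_0=0$, iterate
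\begin{equation}\label{eq:solve}
\begin{aligned}
v_i&=\frac{v'_i+\beta v''_i}{1+\beta},& g_i&=\psi_i\ip{\psi_i,v_i}+\lambda_nv_i-b,\\
v'_{i+1}&=v_i-\gamma g_i,\qquad& v''_{i+1}&=(1-\beta)v''_i+\beta v_i-\frac\beta{\lambda_n}g_i .
\end{aligned}
\end{equation}
The output is the average of $v_i$ over $\lfloor m/2\rfloor\le i<m$.

\paragraph{Weights and sketches}
Each epoch starts with $\omega\equiv R^{-2}$. For each level $n$, the steps $[n/2,n)$ of stream $\sM$ are used for $2L$ consecutive \emph{passes} of $2m$ steps each, where $m=\lfloor n/(8L)\rfloor$. In its first half, a pass forms
\[
b_j=m^{-1/2}\sum_{i<m}\zeta_{ij}\psi_i+\sqrt{\lambda_n}\,\zeta_j\qquad(j=1,\dots,q)
\]
with independent standard Gaussian $\zeta_{ij}\in\RR$ and $\zeta_j\in\RR^d$. In its second half, it computes in parallel the matrix $S$ with columns $\sqrt{2/q}\,\Solve(b_j,m)$. The quantity $\|S^\top a\|^2$ estimates $f(a)$. After every pass of the level except the last, the weights are raised:
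\begin{equation}\label{eq:weights}
\omega(a)\gets\max\big\{\omega(a),\ \min\{1,\Lambda_n/\|S^\top a\|^2\}\big\}.
\end{equation}
The function $\omega$ is stored as the list of these matrices. Write $\omega_n,Q_n,f_n,S_n$ for the objects of the last pass of level $n$.

\paragraph{Block estimates}
Let $I=[jn,(j+1)n)$ with $n$ a level and $j\ge1$. On each stream, accumulate $b=\sum_{i\in I}\omega_n(a_i)a_i\ell_i$. During the next $n$ steps, compute $\hat Y(I)=\Solve(b,n)$ with weights $\omega_n$. This gives $\hat Y^\sE(I)$ and $\hat Y^\sM(I)$.

The \emph{cover} $\mathcal W(J)$ of an interval $J$ consists of the maximal such blocks $I$ that lie in $J$ together with both neighbouring blocks of the same length. Its blocks are disjoint and miss at most $4n_0$ steps of $J$. A block of level $n$ in the cover lies within $4n$ of an end of $J$, since its parent does not qualify. So there are at most $8$ blocks of each level. Define
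\begin{equation}\label{eq:candidate}
Z_t=\sum_{I\in\mathcal W([0,t))}\hat Y^\sE(I),\qquad
Z'_t=\sum_{I\in\mathcal W([0,t))}\hat Y^\sM(I),\qquad
U_t=\big[\sqrt{\kappa n}\,S_n\big]_{\text{levels }n\le t},
\end{equation}
where the matrices in $U_t$ are placed side by side.

\subsection{The bias and the bonus}
On a block of length $n$, the estimate of the loss of $a$ has noise of order $\sqrt{nf_n(a)}$ and bias of order $\sqrt{nf_n(a)/R}$, up to logarithms. The end of the epoch is determined by stream $\sM$, while $W$ is updated from stream $\sE$. The noise in $W$ therefore has mean zero, and only the bias accumulates.

By Cauchy--Schwarz, the biases of $\otil(d)$ epochs on the comparator's action $u$ add up to about $(\frac dR\sum nf_n(u))^{1/2}$. With our choice of $\kappa$, this is dominated by $\|\Gamma^\top u\|$. The potential satisfies $\Psi\le w_u-\frac12\|\Gamma^\top u\|$, and this negative term cancels the bias. The learner pays for the bonus only on its own actions, where $f_n$ is about $d$ on average. The total payment is $\otil(\kappa dT/B)$, plus a term for the rare actions with $f_n(a)>\Lambda_n$.

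\subsection{The correction rounds}
Run a second copy of the block estimates on stream $\sM$, with $R$ replaced by $1$. This copy has $\omega\equiv1$ and needs no passes. Write $f^\circ_n$ for its functions $f_n$. Let $\hat Y^\circ_J$ be the sum of its estimates over its cover of $J$, viewed on a context $\calA$ as the vector $(\ip{a,\hat Y^\circ_J})_{a\in\calA}$.

Let $\|x\|_{1/p}^2=\sum_ax_a^2/p_a$, $\mu=B/q^3$ and $x_0=p$. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, put $J_t=[t-2^j,t)$, and define
\begin{equation}\label{eq:prox}
x_t=\argmin_{x\in\Delta(\calA)}\ \ip{x,\hat Y^\circ_{J_t}}+(j+2)\mu\,\|x-x_{t-2^j}\|_{1/p}^2 ,
\end{equation}
where $\Delta(\calA)$ is the probability simplex. Unrolling \eqref{eq:prox} follows the binary expansion of $t$. Hence $x_t$ can be evaluated on a new context from at most $L$ stored vectors. A block estimate of level $n$ has to be kept only while it lies within $4n$ of the current step or of the start of a dyadic interval in progress. This leaves $O(L^2)$ block estimates in memory.

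The regularization in \eqref{eq:prox} increases by $\mu$ from one scale to the next. This slack absorbs the errors of $\hat Y^\circ_J$, biased or not (Lemma~\ref{lem:prox}).

\subsection{Overall regret analysis}
\begin{theorem}\label{thm:main}
For every $D$, every sequence $y_1,\dots,y_T$ fixed in advance, and every $R\in\{1,\dots,d\}$, Algorithm~\ref{alg} uses the resources described in Section~\ref{sec:comp} and ensures
\[
\Reg\le\otil\Big(d\sqrt{T/R}+d^{5/2}(R-1)\Big).
\]
In particular, $R=d$ gives $\otil(\sqrt{dT}+d^{7/2})$ and $R=1$ gives $\otil(d\sqrt T)$.
\end{theorem}
\begin{proof}[Proof sketch]
Evaluate all policies on an independent context $\calA_0$. In an epoch, let $z_a$ be the total loss of $a$, suitably centred and clipped. Keeping $p$ fixed and enlarging $G$ cost $O(q)\sum_ap_az_a^2/s_a$ relative to the increase of $\Psi$. The correction rounds compete with the distribution $p_a(1-q^2z_a/s_a)$ and gain $\frac{q^2}2\sum_ap_az_a^2/s_a$, which covers this cost. The clipped part is controlled by the number of steps at which $\calA_0$ violates. That number has mean at most one per epoch, because the first observed violation ends the epoch. The potential telescopes, the bonus cancels the bias, and the leading terms that remain are $\otil(B+\kappa dT/B)$. Appendix~\ref{app:regret} contains the full proof.
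\end{proof}

\section{Conclusions}
With i.i.d.\ contexts, oblivious adversarial losses and $T\ge d^6$, the minimax regret is attained up to logarithms by a first-order method that needs no simulator, no stored contexts and no covariance matrix. For $d^3\le T\le d^6$, tuning $R$ gives $\otil(d^{3/2}T^{1/3})$, and we do not know whether $\otil(\sqrt{dT})$ is possible at these or shorter horizons with linear memory. The powers of the logarithms in our bounds are large and have not been optimized. Adaptive adversaries and implicitly given action sets are not covered.

\appendix

\section{Summary of Notation}
A quantity is \emph{polynomial} if it is at most $(qdKT)^{O(1)}$. It is \emph{negligible} if it is at most a polynomial quantity times $e^{-\Omega(q)}$. For large $C_0$, every negligible quantity below is at most $1/T$.

\paragraph{Roles}
Let $Y^\sE_J,Y^\sM_J,Y^\sC_J$ be the sums of the loss vectors of the three roles over an interval $J$ of steps. The difference of any two is a sum of $|J|$ independent centred vectors of norm at most $2$. By McDiarmid's inequality, except with negligible probability,
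\begin{equation}\label{eq:roles}
\|Y^\sE_J-Y^\sC_J\|+\|Y^\sM_J-Y^\sC_J\|\lesssim\sqrt{q|J|}\quad\text{for all }J .
\end{equation}
We condition throughout on an assignment of roles satisfying \eqref{eq:roles}. Each role then has a deterministic sequence of loss vectors.

\paragraph{Streams}
We regard the streams $\sE$ and $\sM$ of each epoch as generated under its policy $p$ up to the horizon, although only an initial part is used. Given the earlier epochs, the two streams are independent and each has independent steps. The correction rounds never affect the state of the algorithm.

\paragraph{Epochs}
There are $N$ epochs, and epoch $k$ ends at step $t=\tau_k$, so $\sum_k\tau_k\le T$. We write $Z^{(k)},Z'^{(k)},U^{(k)}$ for the values of \eqref{eq:candidate} at that step, and set
\begin{gather*}
Y^{(k)}=Y^\sC_{[0,\tau_k)},\qquad \rho_k(a)=\|U^{(k)\top}a\|,\qquad \eta_k=q\sqrt{\tau_k}+q^7R,\\
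\bar N=dq^7,\qquad \chi(\rho)=\min\{\rho^2/B,\rho\}.
\end{gather*}
The context $\calA_0\sim D$ is independent of the whole run, and $u\in\calA_0$ is the action of the best policy. In epoch $k$, let $\bar a_k=\sum_{a\in\calA_0}p_aa$, and let $V_k$ be the number of steps $t\le\tau_k$ at which $\calA_0$ violates. We omit $k$ from $p_a$, $s_a$ and $f_n$.

\section{Auxiliary Lemmas}

\begin{lemma}[Martingale moments]\label{lem:mart}
If $d_1,\dots,d_m$ are real martingale differences with conditional variances $\sigma_i^2$ and $m\le2^q$, then
\[
\Big\|\sum_id_i\Big\|_{L^q}\lesssim q\Big(\sum_i\|\sigma_i^2\|_{L^{q/2}}\Big)^{1/2}+q\max_i\|d_i\|_{L^q}.
\]
\end{lemma}
\begin{proof}
Theorem 4.1 of \citet{pinelis1994} bounds the left side by an absolute constant times $\sqrt q\,\|(\sum_i\sigma_i^2)^{1/2}\|_{L^q}+q\|\max_i|d_i|\|_{L^q}$. Apply Minkowski's inequality and $m^{1/q}\le2$.
\end{proof}

\begin{lemma}[Accumulated sketches]\label{lem:jl}
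Let $X_k=\sum_{j\le k}\sqrt{v_j}\,\xi_j$, where $v_j\ge0$ is determined before $\xi_j\sim N(0,I_q/q)$ is drawn. Let $\bar v$ be polynomial. Except with negligible probability, $\sum_{j\le k}v_j\le1+16\|X_k\|^2$ for all $k$ such that $\sum_{j\le k}v_j\le\bar v$.
\end{lemma}
\begin{proof}
Realize $X_k$ as $\mathcal B(\sum_{j\le k}v_j)$, where $\mathcal B(v)$ is a Brownian motion with covariance $vI_q/q$. Put $r=q/2-1$. The process $\|\mathcal B(v)\|^{-2r}$ is a positive supermartingale for $v>0$, and its mean is $(q/2v)^r/r!$. By the maximal inequality,
\[
\Pr\Big[\inf_{v'\ge v}\|\mathcal B(v')\|^2\le v/8\Big]\le\frac{(q/16)^r}{r!}\le2^{-r}.
\]
Take a union bound over the powers of two $v\in[1,\bar v]$.
\end{proof}

\begin{lemma}[Dyadic proximal steps]\label{lem:prox}
Fix a context, and let $\|y\|_p^2=\sum_ap_ay_a^2$. Let $y_0,y_1,\ldots\in\RR^\calA$ be arbitrary, with sums $Y_J$, and put $e_t=\hat Y^\circ_{J_t}-Y_{J_t}$. For $1\le\tau\le T$ and all $x\in\Delta(\calA)$, the iterates \eqref{eq:prox} satisfy
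\[
\sum_{t<\tau}\ip{x_t-x,y_t}\le L\mu\|x-p\|_{1/p}^2+\frac1{4\mu}\Big(\sum_{t<\tau}\|y_t\|_p^2+\sum_{0<t<\tau}\|e_t\|_p^2\Big).
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_{1/p}$, whose dual norm is $\|\cdot\|_p$. We prove the following by induction on $j$. If $J$ is a nonempty initial part of a dyadic interval $[r,r+2^j)$, then for all $x$,
\[
\sum_{t\in J}\ip{x_t-x,y_t}\le(j+1)\mu\|x-x_r\|^2+\frac1{4\mu}\Big(\sum_{t\in J}\|y_t\|_p^2+\sum_{t\in J\setminus\{r\}}\|e_t\|_p^2\Big).
\]
For $j=0$ this is Young's inequality. Now take an interval of length $2^{j+1}$ with midpoint $m$, so that its left half is $J_m$. If $m\notin J$, the hypothesis for the left half suffices. Otherwise, apply the hypothesis to the left half with comparator $x_m$ and to the rest of $J$ with comparator $x$. The distance terms are $(j+1)\mu(\|x_m-x_r\|^2+\|x-x_m\|^2)$. It remains to add $\ip{x_m-x,Y_{J_m}}$. By the optimality of $x_m$ and Young's inequality, this is at most
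\[
(j+2)\mu\big(\|x-x_r\|^2-\|x_m-x_r\|^2-\|x-x_m\|^2\big)+\mu\|x-x_m\|^2+\frac{\|e_m\|_p^2}{4\mu}.
\]
All the distance terms together are at most $(j+2)\mu\|x-x_r\|^2$.
\end{proof}

In the next two lemmas, $r_a=(\sigma^q+\|X_a-c\|^q)^{1/q}$.

\begin{lemma}[The potential]\label{lem:pot}
The maximum in \eqref{eq:potential} is attained, and the following hold.
\begin{enumerate}
\item[(a)] $\sum_ap_a=1$, and $s_a\ge\max\{\sigma,\ \|\Gamma^\top a\|,\ \frac12\|G^\top(a-a^\circ)\|\}$ for every $a$.
\item[(b)] $\sum_ap_a/s_a\ge1/(16\sigma)$.
\item[(c)] $\Psi(w,X)\le w_a-\frac12\|\Gamma^\top a\|$ for every $a$, and $\Psi(0,0)\ge-2B$.
\end{enumerate}
\end{lemma}
\begin{proof}
At any feasible point, Young's inequality gives $s_a+r_a^qs_a^{1-q}/(q-1)\ge\max\{s_a,r_a\}$. Since $\sigma\le r_a$, the objective is at most $w_a-\frac12\max\{s_a,r_a\}$. It also tends to $-\infty$ as any $s_a\to0$. This proves attainment and the first part of (c). For the second part, take $(\nu,\sigma,c)=(-2B,B,0)$.

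The derivative in $\nu$ is $1-\sum_ap_a$, so $\sum_ap_a=1$ and $r_a\le s_a$. Part (a) follows because $c$ vanishes on the last $q$ coordinates and $s_{a^\circ}\le s_a$.

The derivative in $\sigma$ is nonpositive, so $\sum_a(\sigma/s_a)^{q-1}\ge\frac{q-1}{2q}$. Actions with $s_a>2\sigma$ contribute at most $K2^{1-q}$ to this sum, so the others contribute at least $1/4$. Hence $\sum_ap_a/s_a\ge\sigma^{-1}\sum_a(\sigma/s_a)^{q+1}\ge1/(16\sigma)$.
\end{proof}

\begin{lemma}[One update]\label{lem:step}
There are vectors $\theta_a$, depending only on $(w,X)$, with $\sum_a\|\theta_a\|\lesssim1$ and the following property. Let $w'_a=w_a+\alpha+\zeta_a$ and $X'_a=X_a+c'+\Delta_a$, where $c'\in\RR^q\times\{0\}^q$. Suppose that $|\zeta_a|+\|\Delta_a\|\le h_a+\delta$ with $0\le h_a\le s_a/q$ and $\delta>0$. Then
\[
\Psi(w',X')\ge\Psi(w,X)+\sum_ap_a(w'_a-w_a)-\sum_a\ip{\theta_a,\Delta_a}-O\Big(q\sum_a(p_a+2^{-q})\frac{h_a^2}{s_a}+\delta\Big).
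\]
\end{lemma}
\begin{proof}
Let $F(s,x)=(\sigma^q+\|x\|^q)s^{1-q}/(q-1)$ and $\theta_a=\nabla_xF(s_a,X_a-c)$. At this point $\partial_sF=-p_a$. Also $\|\theta_a\|\le2(r_a/s_a)^{q-1}\lesssim p_a+2^{-q}$, as one sees by treating $r_a/s_a\ge1/2$ and $r_a/s_a<1/2$ separately.

Split $(\zeta_a,\Delta_a)$ into a part $(\tilde\zeta_a,\tilde\Delta_a)$ of size at most $h_a$ and a remainder of size at most $\delta$. Evaluate the new objective at $(\nu+\alpha-3\delta,\sigma,c+c')$. The remainder and the shift by $3\delta$ together increase $s_a$ by at least $2\delta$ and $r_a$ by at most $\delta$. The function $r^qs^{1-q}$ is convex and homogeneous of degree one, hence subadditive. So the term of action $a$ is at most
\[
F(s_a+\tilde\zeta_a,\,X_a-c+\tilde\Delta_a)+2^{1-q}\delta .
\]
On the segment from $(s_a,X_a-c)$ to this point, $r/s\le(r_a/s_a+1/q)/(1-1/q)$. The Hessian of $F$ there has norm $O(q(r/s)^{q-2}/s)$, which is $O(q(p_a+2^{-q})/s_a)$ by the same two cases. Apply Taylor's theorem. Restoring the remainders in the linear terms costs $O(\delta)$.
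\end{proof}

\section{Concentration Inequalities}

\subsection{Concentration under fixed valid weights}
Fix a level $n$ and weights valid at that level, and drop the subscripts of $\lambda_n\le1$ and $\Lambda_n\ge1$. The samples $\psi_i$ have second moment $\Sigma$ and lie in $\mathcal P=\{\psi:\|\psi\|\le1,\ \|\psi\|_Q^2\le\Lambda\}$. In particular, $|\ip{h,\psi}|\le\sqrt\Lambda\|h\|_H$ for $\psi\in\mathcal P$.

\begin{lemma}[The solver]\label{lem:solve}
Let $n/q\le m\le n$, and let $b$ have a finite $q$-th moment and be independent of the samples. Suppose that $\|\ip{\psi,P(H)Qb}\|_{L^q}\le\varsigma$ for all $\psi\in\mathcal P$ and all functions $P$ with $|P|\le1$. Then
\[
\Solve(b,m)=(I-\bar P)Qb+e,
\]
where $\bar P$ is a fixed function of $H$ with $\|\bar P\|\le e^{-q}$, $\E[e\mid b]=0$, and $\|\ip{a,e}\|_{L^q}\lesssim q\varsigma\sqrt{f(a)/m}$ for every $a$.
\end{lemma}
\begin{proof}
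\emph{The noiseless recursion.} Fix an eigenvalue $s\in[\lambda,2]$ of $H$ and run \eqref{eq:solve} on scalars with $g=sv$. Let $\mathcal V=(v')^2+(\lambda/s)(v'')^2$ and $\bar v=(1-\beta)v''+\beta v$. After one iteration,
\[
\mathcal V^+=v^2+\frac\lambda s\bar v^2-2\beta v\bar v-\Big(2\gamma-\gamma^2s-\frac{\beta^2}\lambda\Big)sv^2 .
\]
Convexity gives $(\lambda/s)\bar v^2\le(1-\beta)(\lambda/s)(v'')^2+\beta v^2$. Since $v'=v+\beta(v-v'')$, we have $(v')^2\ge v^2+2\beta v(v-v'')$, and therefore $-2\beta v\bar v\le(1-\beta)(v')^2-(1+\beta)v^2$. Using $\beta^2/\lambda=\gamma^2/\Lambda\le\gamma^2$, we get
\begin{equation}\label{eq:lyap}
\mathcal V^+\le(1-\beta)\mathcal V-\gamma sv^2,\qquad v^2\le2(v')^2+2\beta^2(v'')^2\le2\mathcal V .
\end{equation}
Let $P_i(s)$ be the value of $v_i$ from the initial state $(1,1)$, and $\phi_i(s)$ its value from the initial state $(\gamma,\beta/\lambda)$. By \eqref{eq:lyap},
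\begin{equation}\label{eq:impulse}
|P_i(s)|\le2e^{-\beta i/2},\qquad\sum_is\phi_i(s)^2\le\gamma\Big(1+\frac1{\Lambda s}\Big),\qquad|\phi_i(s)|\le2\gamma\Big(1+\frac1{\Lambda s}\Big).
\end{equation}
The recursion with $g=sv-1$ has the fixed point $v'=v''=1/s$. Hence $\sum_{j<i}\phi_j(s)=(1-P_i(s))/s$.

\emph{The noise.} In the actual recursion, $g_i=Hv_i-b-\xi_i$, where $\xi_i=(\Sigma-\psi_i\psi_i^\top)v_i$ are martingale differences given $b$. By linearity,
\begin{equation}\label{eq:repr}
v_i=(I-P_i(H))Qb+\sum_{j<i}\phi_{i-1-j}(H)\xi_j .
\end{equation}
Let $M=\sup_{i<m,\psi\in\mathcal P}\|\ip{\psi,v_i}\|_{L^q}$, which is finite. For a fixed $h$, the conditional variance of $\ip{h,\xi_j}$ is at most $\E_\psi[\ip{h,\psi}^2\ip{\psi,v_j}^2]$. Its $L^{q/2}$ norm is at most $\|h\|_H^2M^2$. So for fixed vectors $h_j$, Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:noise}
\Big\|\sum_j\ip{h_j,\xi_j}\Big\|_{L^q}\lesssim qM\Big[\Big(\sum_j\|h_j\|_H^2\Big)^{1/2}+\max_j\sup_{\psi\in\mathcal P}|\ip{h_j,\psi}|\Big].
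\end{equation}
Take $h_j=\phi_{i-1-j}(H)\psi'$ with $\psi'\in\mathcal P$. Every $\psi\in\mathcal P$ has $\|\psi\|^2_{I+Q/\Lambda}\le2$, so by \eqref{eq:impulse} the bracket is at most $\sqrt{2\gamma}+4\gamma$. Thus $M\le3\varsigma+O(q\sqrt\gamma)M$. Since $q\sqrt\gamma=q^{-1/2}$, this gives $M\le6\varsigma$.

\emph{Averaging.} Average \eqref{eq:repr} over $\lfloor m/2\rfloor\le i<m$. Since $\beta m\ge q^2$, the average $\bar P$ of the $P_i(H)$ has norm at most $e^{-q}$. The coefficient of $\xi_j$ is $O(1/m)$ times a difference of two partial sums of $\phi$, so it is $O(1/(ms))$ at eigenvalue $s$. Hence $\ip{a,e}=\sum_j\ip{h_j,\xi_j}$ with $\|h_j\|_H\lesssim\sqrt{f(a)}/m$. Apply \eqref{eq:noise} and $\Lambda\le m$.
\end{proof}

\begin{lemma}[Sketches and block estimates]\label{lem:block}
Fix $a\in\mathbb B_2^d$.
\begin{enumerate}
\item[(a)] Except with negligible probability, a pass returns $S$ with $f(a)\le\|S^\top a\|^2\le4f(a)$.
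\item[(b)] Let $Y$ be the sum of a stream's loss vectors on a block $I$ of length $n$. Then
\[
|\ip{a,\E\hat Y(I)-Y}|\le q^3\sqrt{nf(a)/R}+1,\qquad\|\ip{a,\hat Y(I)-\E\hat Y(I)}\|_{L^q}\lesssim q^2\sqrt{nf(a)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Here $m\ge n/q$, so $\Lambda/m\le q^{-5}$. Lemma~\ref{lem:mart} gives $\|\ip{h,b_j}\|_{L^q}\lesssim q\|h\|_H$ for fixed $h$. So Lemma~\ref{lem:solve} applies with $\varsigma\lesssim q\sqrt\Lambda$. By Markov's inequality, except with negligible probability, every $\ip{a,\Solve(b_j,m)}$ is within $O(q^{-1/2})\sqrt{f(a)}$ of $\ip{a,Qb_j}$.

Given the samples, the $\ip{a,Qb_j}$ are independent centred Gaussians with variance $\frac1m\sum_i\ip{Qa,\psi_i}^2+\lambda\|Qa\|^2$. This variance has mean $f(a)$, and $\ip{Qa,\psi_i}^2\le\Lambda f(a)$. By the Chernoff bound and the chi-square tail bound, $\frac1q\sum_j\ip{a,Qb_j}^2$ lies in $[0.8f(a),1.25f(a)]$ except with negligible probability. The claim follows.

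(b) We have $\E b=\Sigma Y$ and $\|Y\|\le n$. Lemma~\ref{lem:mart} and $\Lambda\le n$ give $\|\ip{h,b-\Sigma Y}\|_{L^q}\lesssim q\sqrt n\|h\|_H$. So Lemma~\ref{lem:solve} applies with $\varsigma\lesssim n+q\sqrt{n\Lambda}\lesssim qn$, which proves the second bound. For the first, $\E\hat Y(I)-Y=-\lambda QY-\bar PQ\Sigma Y$. The last vector has norm at most $ne^{-q}\le1$, and $\lambda|\ip{a,QY}|\le n\sqrt{\lambda f(a)}$.
\end{proof}

\subsection{The weights}
Consider an \emph{idealized run}, in which $\|S^\top a\|^2$ in \eqref{eq:weights} is replaced by its projection onto $[f(a),4f(a)]$. Nothing else changes.

\begin{lemma}\label{lem:weights}
In the idealized run, the weights of every pass of level $n$ are valid at level $n$. Moreover, $f_{2n}\le2f_n$ and $\E_a\min\{f_n(a),\Lambda_n\}\le16Ld$.
\end{lemma}
\begin{proof}
The initial weights $R^{-2}=\lambda_n\Lambda_n$ are valid because $f\le1/\lambda_n$. An update raises $\omega$ and so lowers $f$. The new $\omega(a)$ is at most $\Lambda_n$ divided by the old $f(a)$, so validity is preserved. Moving to level $2n$ at most doubles $f$ and exactly doubles $\Lambda_n$. This proves the first two claims.

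Fix $a$. Since $\omega(a)\in[R^{-2},1]$, one of the $2L-1$ updates of level $n$ at most doubles $\omega(a)$. With $\omega$ and $f$ as they were before that update, $\min\{1,\Lambda_n/(4f(a))\}\le2\omega(a)$. Hence
\[
\min\{f_n(a),\Lambda_n\}\le\min\{f(a),\Lambda_n\}\le8\omega(a)f(a).
\]
Bound the right side by its sum over all $2L$ passes, and use $\E_a[\omega(a)f(a)]=\mathrm{Tr}(\Sigma Q)\le d$.
\end{proof}

The algorithm evaluates $\omega$ only at actions that are drawn independently of the passes defining $\omega$. By Lemma~\ref{lem:block}(a), the actual and idealized runs therefore coincide except with negligible probability. \emph{From now on we analyze the idealized run.} In it, the proof of Lemma~\ref{lem:block} also shows that $Z^{(k)}$, $Z'^{(k)}$ and $U^{(k)}$ have polynomial second moments.

\subsection{The good event}
Let $\calE$ be the event that the following hold in every epoch.
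\begin{enumerate}
\item[(E1)] For every $a$ in $\calA_0$ or in the standard basis, and every level, $f_n(a)\le\|S_n^\top a\|^2\le4f_n(a)$. Every block estimate has error $O(q^3\sqrt{nf_n(a)}+1)$ in direction $a$, with $f_n^\circ$ in place of $f_n$ for the second copy.
\item[(E2)] Let $a,a'$ belong to $\calA_0$ or to a context of round $\sM$ in epoch $k$. The matrices $G,\Gamma$ in use during epoch $k$ satisfy
\[
\sum_{j<k}\ip{a-a',Z'^{(j)}}^2\le1+16\|G^\top(a-a')\|^2,\qquad\sum_{j<k}\rho_j(a)^2\le1+16\|\Gamma^\top a\|^2 .
\]
For $\calA_0$, the same holds after the last update.
\item[(E3)] $\|\xi\|\le2$, and $\|\Xi^\top U^{(k)\top}a\|\le2\rho_k(a)$ for all $a\in\calA_0$.
\end{enumerate}
The complement of $\calE$ has negligible probability. Indeed, (E1) follows from Lemma~\ref{lem:block} and Markov's inequality, and (E3) is a chi-square tail bound. Under (E1), all entries of $Z'^{(k)}$ and $U^{(k)}$ are polynomial. The contexts in (E2) are independent of the matrices in question, so (E2) follows from Lemma~\ref{lem:jl}.

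\begin{lemma}\label{lem:errors}
On $\calE$, for all $a\in\calA_0$, all $t\le\tau_k$ and all dyadic $J\subset[0,\tau_k)$,
\begin{gather}
|\ip{a,Z_t-Y^\sC_{[0,t)}}|,\ \ |\ip{a,Z'_t-Y^\sC_{[0,t)}}|\ \le\ \|U_t^\top a\|+\eta_k,\label{eq:outererr}\\
\ip{a,\hat Y^\circ_J-Y^\sC_J}^2\le\otil\Big(|J|\Big(1+\sum_nf^\circ_n(a)\Big)\Big).\label{eq:innererr}
\end{gather}
\end{lemma}
\begin{proof}
A cover has at most $8$ blocks of each level. By Cauchy--Schwarz and (E1),
\begin{equation}\label{eq:cs}
\sum_{n\le t}\sqrt{nf_n(a)}\le\sqrt{L/\kappa}\,\|U_t^\top a\| .
\end{equation}
Since $\kappa\ge q^{14}$, the block errors add up to at most $\|U_t^\top a\|+O(L)$. The uncovered steps contribute $O(Rq^6)$, and \eqref{eq:roles} contributes $O(\sqrt{qt})$. This proves \eqref{eq:outererr}. The same three contributions for the second copy give \eqref{eq:innererr}.
\end{proof}

\section{Regret Analysis}\label{app:regret}
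The policy of a round is determined before its context is drawn. So $\Reg=\E[\mathcal R]$, where $\mathcal R\in[-2T,2T]$ is the regret with all policies evaluated on $\calA_0$.

Let $\mathcal M_k$ be generated by $\calA_0$, the earlier epochs, and the whole stream $\sM$ of epoch $k$ together with the Gaussians of its passes. It determines $\tau_k$, $U^{(k)}$ and the weights. Put $\bar Z^{(k)}=\E[Z^{(k)}\mid\mathcal M_k]$, and let
\[
\mathrm{Corr}_k=\sum_{t<\tau_k}\sum_{a\in\calA_0}(x_{t,a}-p_a)\ip{a,Y^\sC_{\{t\}}} .
\]
The last step of an epoch costs at most $6$. Using \eqref{eq:roles},
\begin{align}
\mathcal R\le{}&3\underbrace{\sum_k\ip{\bar a_k-u,Y^{(k)}-\bar Z^{(k)}}}_{\textbf{Bias}}
+3\underbrace{\sum_k\ip{\bar a_k-u,\bar Z^{(k)}-Z^{(k)}}}_{\textbf{Noise-1}}\notag\\
&+\underbrace{\sum_k\big(3\ip{\bar a_k-u,Z^{(k)}}+\mathrm{Corr}_k\big)}_{\textbf{FTRL-Reg}}+O\Big(1+\sum_k\eta_k\Big).\label{eq:decomp}
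\end{align}
We write $\Gamma_{\rm end}$ for the final value of $\Gamma$, and define
\[
\textbf{Bonus}=\sum_k\sum_{a\in\calA_0}p_a\chi(\rho_k(a)),\qquad
\textbf{Error}=\sum_k\frac{\tau_k}B\Big(1+\sum_n\sum_{a\in\calA_0}p_af^\circ_n(a)\Big).
\]

\subsection{Bounding the number of epochs}
\begin{lemma}\label{lem:epochs}
On $\calE$, $N\le\bar N$. Moreover, $\E\sum_kV_k\le\E N\le\bar N+1$.
\end{lemma}
\begin{proof}
Let $M_k=I+\sum_{j<k}Z'^{(j)}Z'^{(j)\top}$ and $M'_k=I+\sum_{j<k}U^{(j)}U^{(j)\top}$. Suppose that epoch $k$ ends with a violation at action $a$. By (E2), Lemma~\ref{lem:pot}(a) and $B\ge1$, both $\|a-a^\circ\|_{M_k}$ and $\|a\|_{M'_k}$ are $O(s_a)$. So \eqref{eq:test} implies
\[
|\ip{a-a^\circ,Z'^{(k)}}|>c_1\varepsilon\|a-a^\circ\|_{M_k}\quad\text{or}\quad\|U^{(k)\top}a\|>c_1\varepsilon\|a\|_{M'_k}
\]
for an absolute constant $c_1>0$. In either case, $\det M_k\det M'_k$ grows by a factor of at least $1+c_1^2\varepsilon^2$. The entries of both matrices stay polynomial, so the logarithm of this product is $O(d(L+\log q))$. Hence $N\le1+O(q^6d(L+\log q))\le\bar N$. Off $\calE$ we have $N\le T$, which gives the bound on $\E N$.

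Given the past, $\calA_0$ and the context of the next round $\sM$ are equally likely to violate. So $\E\sum_kV_k$ equals the expected number of observed violations, which is at most $\E N$.
\end{proof}

\subsection{Bounding the Bias term}
\begin{lemma}\label{lem:bias}
On $\calE$, $\textup{\textbf{Bias}}\le\frac12\|\Gamma_{\rm end}^\top u\|+\textup{\textbf{Bonus}}+O(B+\sum_k\eta_k)$.
\end{lemma}
\begin{proof}
Given the earlier epochs, stream $\sE$ is independent of $\mathcal M_k$. So Lemma~\ref{lem:block}(b) applies, conditionally on $\mathcal M_k$, to each block of $\mathcal W([0,\tau_k))$. With \eqref{eq:cs} and \eqref{eq:roles}, every $a\in\calA_0$ satisfies
\[
|\ip{a,\bar Z^{(k)}-Y^{(k)}}|\le8q^3\sqrt{\frac L{R\kappa}}\,\rho_k(a)+\eta_k\le\frac{\rho_k(a)}{8\sqrt{\bar N}}+\eta_k .
\]
For the comparator, Cauchy--Schwarz, $N\le\bar N$ and (E2) give
\[
\sum_k\frac{\rho_k(u)}{8\sqrt{\bar N}}\le\frac18\Big(\sum_k\rho_k(u)^2\Big)^{1/2}\le\frac18+\frac12\|\Gamma_{\rm end}^\top u\| .
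\]
For the learner, use $\rho/\sqrt{\bar N}\le B/\bar N+\chi(\rho)$.
\end{proof}

\subsection{Bounding the Bonus and Error terms}
\begin{lemma}\label{lem:bonus}
$\E[\textup{\textbf{Bonus}}\cdot\mathbf 1_\calE]\le\otil(B+d^{5/2}(R-1))$ and $\E[\textup{\textbf{Error}}]\le\otil(B)$.
\end{lemma}
\begin{proof}
On $\calE$, $\rho_k(a)^2\le4\kappa\sum_{n\le\tau_k}nf_n(a)$. The function $x\mapsto\chi(\sqrt x)$ is increasing and subadditive, and $f_n\le1/\lambda_n$. Therefore
\[
\chi(\rho_k(a))\le\sum_{n\le\tau_k}\Big(\frac{4\kappa n}B\min\{f_n(a),\Lambda_n\}+2q^4\sqrt d\,n\,\mathbf 1\{f_n(a)>\Lambda_n\}\Big).
\]
Average the right side over $\calA_0$ and $a\sim p$, with the run fixed. By Lemma~\ref{lem:weights}, the first term contributes $\otil(\kappa d\tau_k/B)$. The indicator has mean at most $16Ld/\Lambda_n=\otil(dR/n)$. It vanishes if $R=1$, because then $\Lambda_n=1/\lambda_n$. So the second term contributes $\otil(d^{3/2}(R-1))$. Sum over epochs, using $\E N=\otil(d)$ and $\kappa dT/B=q^{14}B$.

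For the second claim, $\E_af_n^\circ(a)\le d$ and $dT/B=\sqrt{RT}\le B$.
\end{proof}

\subsection{Bounding the overshoot}
Let $\delta_k=2\eta_k+q^{11}\sqrt d\,(V_k+R)$.
\begin{lemma}\label{lem:over}
On $\calE$, every $a\in\calA_0$ satisfies $|\ip{a-a^\circ,Y^{(k)}}|\le3\varepsilon s_a+\delta_k$ and $\rho_k(a)\le5\varepsilon s_a+\delta_k$.
\end{lemma}
\begin{proof}
No context violates at step $0$. So there is a step $t$ with $\tau_k-V_k\le t\le\tau_k$ at which $\calA_0$ does not violate. By \eqref{eq:outererr} and $s_{a^\circ}\le s_a$, we have $|\ip{a-a^\circ,Y^\sC_{[0,t)}}|\le3\varepsilon s_a+2\eta_k$. The remaining steps add at most $2V_k$. This proves the first bound.

If $t\ge\max\{\tau_k/2,n_0\}$, then at most one level $2n$ lies in $(t,\tau_k]$, and $n\le t$ is also a level. By (E1) and $f_{2n}\le2f_n$, we have $\|S_{2n}^\top a\|^2\le8\|S_n^\top a\|^2$. Hence $\rho_k(a)^2\le17\|U_t^\top a\|^2\le17\varepsilon^2s_a^2$. Otherwise $\tau_k\le2V_k+n_0$, and
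\[
\rho_k(a)^2\le4\kappa\sum_{n\le\tau_k}n/\lambda_n\le6dq^8\tau_k^2\le\delta_k^2 .\qedhere
\]
\end{proof}

\subsection{Bounding the FTRL-Reg term}
\begin{lemma}\label{lem:ftrl}
There is a random variable $\textup{\textbf{Noise-2}}$ with mean zero and polynomial second moment such that, on $\calE$,
\[
\textup{\textbf{FTRL-Reg}}\le-\tfrac32\|\Gamma_{\rm end}^\top u\|+3\,\textup{\textbf{Noise-2}}+\otil\Big(B+\textup{\textbf{Bonus}}+\textup{\textbf{Error}}+\sum_k\delta_k\Big).
\]
\end{lemma}
\begin{proof}
Fix an epoch $k$. Let $\Psi_k$ and $\Psi_{k+1}$ be the potentials on $\calA_0$ before and after its update.

\emph{Clipping and centring.} Let $\tilde y_a$ be $\ip{a-a^\circ,Y^{(k)}}$ clipped to $[-3\varepsilon s_a,3\varepsilon s_a]$. Let $\bar y$ be the average of the $\tilde y_a$ with weights proportional to $p_a/s_a$. By Lemma~\ref{lem:pot}(b), $|\bar y|\le48\varepsilon\sigma$. Put
\[
z_a=\tilde y_a-\bar y,\qquad\alpha=\ip{a^\circ,Y^{(k)}}+\bar y,\qquad\tilde\rho_a=\min\{\rho_k(a),5\varepsilon s_a\}.
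\]
Both $z_a$ and $\alpha$ are always $O(T)$. On $\calE$, Lemma~\ref{lem:over} gives
\begin{equation}\label{eq:z}
|z_a|\le51\varepsilon s_a,\quad\sum_a\frac{p_az_a}{s_a}=0,\quad|\ip{a,Y^{(k)}}-\alpha-z_a|\le\delta_k,\quad\rho_k(a)\le\tilde\rho_a+\delta_k .
\end{equation}

\emph{The cost of the update.} Apply Lemma~\ref{lem:step} with this $\alpha$, with $c'=(\alpha\xi,0)$, and with
\[
\zeta_a=\ip{a,Z^{(k)}}-\alpha,\qquad\Delta_a=\big((\ip{a,Z'^{(k)}}-\alpha)\xi,\ \Xi^\top U^{(k)\top}a\big).
\]
By \eqref{eq:outererr}, \eqref{eq:z} and (E3), $|\zeta_a|+\|\Delta_a\|\le h_a+O(\delta_k)$, where $h_a=3|z_a|+5\tilde\rho_a\le s_a/q$. The terms with $2^{-q}$ are negligible because $h_a$ is polynomial. Also $\tilde\rho_a^2/s_a\le\chi(\rho_k(a))$. With $\mathcal N_k=\sum_a\ip{\theta_a,\Delta_a}$, we obtain
\begin{equation}\label{eq:cost}
\ip{\bar a_k,Z^{(k)}}\le\Psi_{k+1}-\Psi_k+\mathcal N_k+O\Big(q\sum_a\frac{p_az_a^2}{s_a}+q\sum_ap_a\chi(\rho_k(a))+\delta_k\Big).
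\end{equation}
The variable $\mathcal N_k$ is defined whether or not $\calE$ holds. It is linear in the fresh Gaussians $\xi$ and $\Xi$, with coefficients that have polynomial second moments. So $\textbf{Noise-2}=\sum_k\mathcal N_k$ has the stated properties.

\emph{The gain of the correction rounds.} By \eqref{eq:z}, $x_a=p_a(1-q^2z_a/s_a)$ is a probability vector with $\|x-p\|_1\le1$. Since $s_a\ge B$,
\[
\sum_a(x_a-p_a)\ip{a,Y^{(k)}}\le-q^2\sum_a\frac{p_az_a^2}{s_a}+\delta_k,\qquad
L\mu\|x-p\|_{1/p}^2\le Lq\sum_a\frac{p_az_a^2}{s_a}.
\]
Apply Lemma~\ref{lem:prox} with comparator $x$, and bound its error terms by \eqref{eq:innererr} and $\sum_{0<t<\tau_k}|J_t|\le L\tau_k$. This gives
\begin{equation}\label{eq:gain}
\mathrm{Corr}_k\le-\frac{q^2}2\sum_a\frac{p_az_a^2}{s_a}+\delta_k+\otil\Big(\frac{\tau_k}B\Big(1+\sum_n\sum_ap_af_n^\circ(a)\Big)\Big).
\end{equation}
(If $\tau_k=0$, then $z=0$ and \eqref{eq:gain} is trivial.)

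\emph{Summing.} Add three times \eqref{eq:cost} to \eqref{eq:gain}. The coefficient of $\sum_ap_az_a^2/s_a$ is $O(q)-q^2/2\le0$. Sum over epochs. By Lemma~\ref{lem:pot}(c),
\[
\Psi_{N+1}-\Psi_1\le\sum_k\ip{u,Z^{(k)}}-\tfrac12\|\Gamma_{\rm end}^\top u\|+2B,
\]
which completes the proof.
\end{proof}

\subsection{Finishing up}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $T\ge d$, since $\Reg\le2T$. Insert Lemmas~\ref{lem:bias} and~\ref{lem:ftrl} into \eqref{eq:decomp}. The terms $\|\Gamma_{\rm end}^\top u\|$ cancel, so on $\calE$,
\[
\mathcal R\le3(\textbf{Noise-1}+\textbf{Noise-2})+\otil\Big(B+\textbf{Bonus}+\textbf{Error}+\sum_k\delta_k\Big).
\]
Both noise terms have mean zero and polynomial second moments. Since $\calE$ fails with negligible probability, Cauchy--Schwarz shows that their expectations on $\calE$ are negligible. So is the expectation of $\mathcal R$ off $\calE$. By Lemma~\ref{lem:epochs} and $\sum_k\sqrt{\tau_k}\le\sqrt{NT}$,
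\[
\E\sum_k\delta_k\le\otil\big(\sqrt{dT}+d^{3/2}R\big).
\]
Together with Lemma~\ref{lem:bonus}, this gives
\[
\Reg\le\otil\Big(B+d^{5/2}(R-1)+\sqrt{dT}+d^{3/2}R\Big)=\otil\Big(d\sqrt{T/R}+d^{5/2}(R-1)\Big).
\]
Returning from the idealized run to the actual one, and removing the conditioning on \eqref{eq:roles}, changes the regret by a negligible amount.
\end{proof}

\end{document}
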